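# Tight Bounds on the Memory Saved by Partial Checkpoints in Deep Network Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The activations saved for backward propagation often decide whether a deep network fits on a GPU. Checkpointing keeps some of them and recomputes the others. For a chain of layers of unequal sizes, Hong, Tsai, Wang, Liu and Wu find the checkpoint set of least peak memory in linear time, and they observe that a finer description of the model lowers this optimum. We determine how far refinement can go. We let a schedule keep any part of any tensor, provided that the backward phase goes layer by layer and recomputes each number at most once. For standard layer types, we prove that no such schedule beats the whole-tensor optimum by more than the factor $\alpha=1.7632\ldots$, the root of $\alpha\ln\alpha=1$, up to an additive term of six tensor sizes. This factor is attained in the limit by giving the samples of a batch different checkpoint sets. We also find the exact factor for a batch cut into $b$ equal parts; two halves already give $3/2$. Finally, we compute a nearly optimal schedule for every chain in polynomial time, and show that the factor becomes $\sqrt2$ when the sizes are monotone.

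## 1. Introduction

### 1.1. The Granularity Problem in Checkpointing

Training must hold the output of each layer until the backward phase returns to it, so its memory grows with the depth of the network. Checkpointing relieves this pressure without changing the gradients [2, 3]. The forward phase keeps a few outputs, called *checkpoints*, and the backward phase rebuilds the *segments* between them. This costs at most one more forward pass.

Hong et al. [1] derived an accurate memory model for this method as implemented in PyTorch, and gave an $O(n)$-time algorithm that minimizes the peak for a chain of $n$ layers. They also noticed that the optimum depends on granularity: separating the pooling layers of AlexNet from its convolutions saves another 100 MiB. Such refinement ends when every operator is a layer of its own. The next step is to cut the tensors themselves and keep only parts of them. We call these parts *partial checkpoints*.

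This paper determines how much partial checkpoints can save. Let $M^*$ be the optimum of Hong et al., let $\Delta$ be the largest tensor size, and define

$$\alpha\ln\alpha=1,\qquad \alpha_b=\max_{k\in\{1,\dots,b\}}\ \min\left\{\left(1+\tfrac1b\right)^{k},\ \tfrac bk\right\}.\tag{1}$$

Then $\alpha=1.7632\ldots$. Since $\alpha=\max_{x>0}\min\{e^x,1/x\}$, we have $\alpha_b\le\alpha$ and $\alpha_b\to\alpha$.

We first reduce arbitrary schedules to a linear program (Section 3). From it we prove that the peak $P$ of every schedule in our model satisfies

$$M^*\le\alpha P+6\Delta,$$

and that $\alpha$ can be replaced by $\alpha_b$ when the batch is cut into $b$ equal parts (Theorem 1). We then construct networks that attain $\alpha_b$ for every $b$ (Theorem 2). So, on very deep networks, partial checkpoints can remove about 43.3% of the whole-tensor optimum and no more. The last two theorems give the saving on an individual network, by an algorithm in general (Theorem 3) and by a formula for monotone sizes (Theorem 4).

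### 1.2. Analysis of Backward Propagation with a Divided Batch

As in [1], $d_0,\dots,d_n$ denote both the tensors of the chain and their positive sizes. The input is $d_0$, and $\Delta=\max_j d_j$. For a checkpoint set $C$ containing $0$ and $n$, and consecutive checkpoints $h<i$, Hong et al. charge

$$m(i)=\sum_{j\in C,\ j\le i}d_j+\sum_{j=h+1}^{i-1}d_j+\max_{h\le j<i}d_j.\tag{2}$$

The three terms are the checkpoints still needed, the current segment, and a gradient buffer. Their *dynamic checkpoint selection problem* asks for $M^*=\min_C\max_i m(i)$.

We need the memory at every layer. For $0\le t\le n$, let $\mu_C(t)$ be the sum of $d_j$ over those $j\in\{1,\dots,t\}$ for which $j\in C$ or $C\cap(j,t]=\emptyset$. This counts the checkpoints up to $t$ and the layers after the last of them. The function $\mu_C$ is a sawtooth that drops at each checkpoint. A single set pays for the highest tooth, whereas an average of several sawtooths can be much flatter.

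To realize such an average, cut the batch into $b$ equal parts, called *lanes*, and give each lane its own checkpoint set.

> **Algorithm 1: Training with One Checkpoint Set per Lane**
>
> **Require:** sets $C_1,\dots,C_b\subseteq\{1,\dots,n\}$.
>
> *Forward phase.* For $t=1$ to $n$:
> 1. Compute $d_t$ in all lanes.
> 2. If $t\ge2$, every lane $a$ with $t-1\notin C_a$ frees its part of $d_{t-1}$.
>
> *Backward phase.* For $t=n$ down to $1$:
> 1. Every lane that lacks its part of $d_{t-1}$ recomputes it from its nearest earlier checkpoint, or from $d_0$, and keeps all the recomputed data.
> 2. Run backward step $t$ on the whole batch, and free $d_t$.

At step $t$, lane $a$ holds its parts of $d_0$, of $d_t$, and of the tensors counted in $\mu_{C_a}(t-1)$. The forward phase holds no more. With a gradient buffer of size $\Delta$, the peak of Algorithm 1 is therefore at most

$$3\Delta+\max_t\bar\mu(t),\qquad\text{where }\ \bar\mu(t)=\frac1b\sum_{a=1}^b\mu_{C_a}(t).\tag{3}$$

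For $b=1$ this is the method of [1], and (3) also bounds (2).

If the samples never interact, one could simply train the lanes one after another. Batch normalization [7] rules this out, because its backward step needs sums over the whole batch. Algorithm 1 still applies. The forward phase records the batch statistics, two numbers per channel that we count with the weights, and each lane can then be recomputed alone.

## 2. Related Work

### 2.1. Choosing whole tensors as checkpoints

Griewank and Walther [2] solve the case of equal sizes. With one recomputation, their schedule stores about $\sqrt{2n}$ tensors. Chen et al. [3] brought the $O(\sqrt n)$ method to deep learning. For unequal sizes, Feng and Huang [4] minimize the checkpoint memory plus the largest segment, and Hong et al. [1] minimize the more accurate objective (2).

Herrmann et al. [5] minimize time under a memory budget. They show that it can pay to drop a checkpoint early and rebuild it later, so our lower bound allows this. Checkmate [6] uses an integer program and also rounds its linear relaxation, with the loss measured by experiment. All these works treat a tensor as indivisible.

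### 2.2. Splitting tensors

Several systems work below the tensor level. TSPLIT [8] swaps or recomputes parts of tensors, and LR-CNN [9] cuts feature maps into rows and combines this with checkpointing. They report large savings on particular models, using freedoms that we exclude, such as offloading or running one part of a tensor backward through many layers. We know of no earlier worst-case comparison between partial checkpoints and the optimum of [1].

### 2.3. Staggering

Flattening a sum of sawtooths by shifting them is an old idea. It is the basis of staggered replenishment in inventory theory, where a factor $\sqrt2$ also appears [10]. Fournier and Oyallon [11] shift micro-batches in time and nearly halve the activation memory, at the price of delayed gradients. Algorithm 1 shifts only the checkpoint positions, so the gradients stay exact. With unequal sizes a lane can also skip an expensive checkpoint altogether, and this produces the larger constant $\alpha$.

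Our proofs use two standard tools, the discrete Grönwall inequality and systematic sampling [12]. We prove the forms that we need.

### 2.4. Summary

Table 1 compares the closest works.

| | [2] | [1], [4] | [8], [9] | this paper |
|---|:-:|:-:|:-:|:-:|
| unequal tensor sizes | | ✓ | ✓ | ✓ |
| proved memory guarantee relative to an optimum | ✓ | ✓ | | ✓ |
| keeps parts of tensors | | | ✓ | ✓ |
| tight lower bound for partial checkpoints | | | | ✓ |

*Table 1: Results on checkpointing a chain of layers.*

## 3. Partial Checkpoint Selection Problem

### 3.1. Problem Definition

A *split* cuts each of $d_1,\dots,d_n$ into finitely many *pieces*. Each piece of $d_j$, $j\ge2$, has a set of *operands* among the pieces of $d_{j-1}$. The pieces of $d_1$ are computed from the input.

A *schedule* is a sequence of operations. Each operation computes a piece whose operands are in memory, frees a piece, or performs a backward step. Pieces cannot be compressed, offloaded, or recovered by inverting a layer. The schedule begins with an arbitrary forward phase, followed by a backward phase that obeys two rules.

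1. It performs steps $n,n-1,\dots,1$ in this order, and all of $d_t$ is in memory at step $t$.
2. It computes each piece at most once.

The method of [1] and Algorithm 1 obey both rules. The *peak* of a schedule is its largest memory usage, and the *partial checkpoint selection problem* is to minimize it. Our lower bounds charge only for the pieces. Our constructions also pay for the input and the gradient buffer, as in (3).

Rule 1 can be relaxed at little cost. Suppose that a piece is needed only while its own gradient is processed, and that no piece of $d_{t-c}$ or an earlier tensor is processed before $d_t$ is finished. Keep every processed piece until its tensor and all later tensors are finished. This restores Rule 1 and raises the peak by at most $c\Delta$.

We need one condition on the operands. A *thread* is a sequence $v_1,\dots,v_n$ in which $v_j$ is a piece of $d_j$ and $v_{j-1}$ is an operand of $v_j$. A split is *regular* if there is a random thread with

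$$\Pr[v_j=v]=\operatorname{size}(v)/d_j\qquad\text{for every } j \text{ and every piece } v \text{ of } d_j.\tag{4}$$

The split into $b$ lanes is regular, since we can take a uniformly random lane.

The split into single numbers is regular for the usual layers. Choose $v_n$ uniformly and walk backward within its sample. At an elementwise layer, move to the same entry. At a dense layer, move to a uniformly random entry. At a size-preserving convolution, keep the position and choose a uniformly random input channel. At a pooling layer whose windows partition the input, choose a uniformly random entry of the window. Each move preserves uniformity. A schedule on a coarser split is also a schedule on single numbers, so for these networks our lower bound covers every way of cutting the tensors.

### 3.2. Linear Programming

A general schedule has no visible checkpoint set. It may use a stored piece, free it, and recompute it later. We first show that this freedom is worth at most $\Delta$.

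**Lemma 1.** *Given a schedule of peak $P$ on a regular split, we can assign a set $C\subseteq\{1,\dots,n\}$ to every thread so that the random thread satisfies $\mathbb E[\mu_C(t)]\le P+\Delta$ for all $t$.*

*Proof.* Fix a thread. Call $j$ *late* if $v_j$ is computed in the backward phase before step $j$, and let $\tau_j$ be the time of that computation. By the two rules, a late piece stays in memory from $\tau_j$ through step $j$. Any other $v_j$ stays in memory from the start of the backward phase through step $j$.

Call $i$ a *break* if $i-1$ and $i$ are both late and $\tau_i<\tau_{i-1}$. Then $v_{i-1}$ serves as an operand before it is recomputed, so it is in memory from the start of the backward phase until $\tau_i$.

Let $C$ contain every index that is not late. For every break $i$, also put into $C$ whichever of $i-1$ and $i$ has the smaller tensor, breaking ties arbitrarily.

Fix $t\ge1$ and let $\sigma$ be the time of step $t$. Let $h$ be the largest element of $C$ that is at most $t$, or $0$ if there is none. Call $j$ *present* if $v_j$ is in memory at time $\sigma$.

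The indices in $(h,t]$ are late, and none of $h+2,\dots,t$ is a break. Hence $\tau_{h+1}<\dots<\tau_t<\sigma$, and all these indices are present.

Next we give a present *witness* in $[1,h]$ to every non-late index and every break up to $h$. A non-late index is its own witness. A break $i$ has witness $i$ if $\tau_i<\sigma$, and witness $i-1$ otherwise.

The witnesses are distinct. Those of breaks are late, so a collision could only involve two breaks $i$ and $i+1$. It would require $\tau_i<\sigma<\tau_{i+1}$, but $\tau_{i+1}<\tau_i$.

Every $j\in C$ with $j<h$ is non-late or was chosen by a break $i\le h$. In both cases $d_j$ is at most the tensor size of the corresponding witness. Therefore

$$\sum_{j\text{ present}}d_j\ \ge\sum_{j\in C,\ j<h}d_j+\sum_{j=h+1}^t d_j\ \ge\ \mu_C(t)-\Delta.$$

By (4), the expectation of the left side is the total size of the pieces in memory at time $\sigma$. This is at most $P$. ∎

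Only the marginal probabilities of $C$ will matter. For a nonnegative vector $z=(z_1,\dots,z_n)$, put

$$Z_t=\sum_{j=1}^t z_j,\qquad K_t=\sum_{j=1}^t z_jd_j.$$

We call $Z_t-Z_{j-1}$ the *mass* of the interval $[j,t]$. With $x_+=\max\{x,0\}$ and $\psi(s)=(1-s)_+$, define

$$\Phi(z)=\max_t\sum_{j=1}^t d_j\max\{z_j,\ 1-Z_t+Z_j\}=\max_t\Big(K_t+\sum_{j=1}^t d_j\,\psi(Z_t-Z_{j-1})\Big).\tag{5}$$

**Lemma 2.** *For every schedule of peak $P$ on a regular split, there is $z\in[0,1]^n$ with $\Phi(z)\le P+\Delta$. For the split into $b$ lanes, every $z_j$ can be taken to be a multiple of $1/b$.*

*Proof.* Let $z_j=\Pr[j\in C]$ for the random set of Lemma 1. By the union bound, $C$ misses $(j,t]$ with probability at least $1-Z_t+Z_j$. So $d_j$ is counted in $\mu_C(t)$ with probability at least $\max\{z_j,1-Z_t+Z_j\}$. With $b$ lanes there are $b$ equally likely threads. ∎

Let $\Phi^*$ be the minimum of $\Phi$ over $[0,1]^n$. Introducing a variable for each maximum in (5) turns this into a linear program with $O(n^2)$ variables and constraints.

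We record one consequence of (5). In its first form, take $z_j$ for $j\le h$ and $1-Z_t+Z_j$ for $j>h$. This gives

$$\sum_{j=h+1}^t d_j\,(1-Z_t+Z_j)\le\Phi(z)-K_h\qquad(0\le h\le t\le n).\tag{6}$$

In particular, $K_h\le\Phi(z)$.

## 4. The Limit of Partial Checkpoints

### 4.1. Lower Bound

We turn the vector $z$ into one whole-tensor checkpoint set. Two observations control the segments and the checkpoints of this set, respectively.

#### 4.1.1. The First Observation

An interval of small mass cannot be much larger than the memory left by the earlier checkpoints.

**Lemma 3.** *For $0\le h\le t\le n$,*

$$\sum_{j=h+1}^t d_j\ \le\ (\Phi(z)-K_h)\prod_{j=h+1}^t(1+z_j).$$

*Proof.* For $s\ge h$, let

$$X_s=\sum_{j=h+1}^s d_j,\qquad Y_s=\Phi(z)-K_h+\sum_{l=h+1}^s z_lX_{l-1}.$$

Exchanging the order of summation gives $\sum_{j=h+1}^s d_j(Z_s-Z_j)=\sum_{l=h+1}^s z_lX_{l-1}$. Thus (6) says that $X_s\le Y_s$. For $s>h$, it follows that

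$$Y_s=Y_{s-1}+z_sX_{s-1}\le(1+z_s)Y_{s-1}.$$

Iterating from $Y_h=\Phi(z)-K_h$ proves the lemma. ∎

#### 4.1.2. The Second Observation

We can place a checkpoint in every interval of mass $\theta$ at about $1/\theta$ times the fractional cost. Since (2) charges only the checkpoints up to the current segment, we need this for all prefixes at once.

**Lemma 4.** *For every nonnegative $z$ and every $\theta>0$, there is a list of indices $p_1\le\dots\le p_q$ in $\{1,\dots,n\}$ such that*

*(i) every interval $[j,t]$ contains at least $\lfloor(Z_t-Z_{j-1})/\theta\rfloor$ terms of the list, and*

*(ii) $\sum_{i:\,p_i\le t}d_{p_i}\le K_t/\theta+\Delta$ for every $t$.*

*Proof.* Give each real $u\in(Z_{j-1},Z_j]$ the index $j$ and the cost $d_j$. For $U\le Z_n$, a *net* of $(0,U]$ is a finite subset that meets every interval $(y,y+\theta]\subseteq(0,U]$. Its cost is the sum of the costs of its points.

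Choose $\omega$ uniformly in $(0,\theta]$. The points $\omega,\omega+\theta,\omega+2\theta,\dots$ that lie in $(0,U]$ form a net. If $U\le Z_t$, its expected cost is at most $K_t/\theta$. So some net of $(0,U]$ costs at most $K_t/\theta$.

Take a net of $(0,Z_n]$ of least cost. One exists because only finitely many cost values lie below any bound. Let $p_1,\dots,p_q$ be the indices of its points, in order. Property (i) holds because $(Z_{j-1},Z_t]$ contains that many disjoint half-open intervals of length $\theta$.

For (ii), let $u$ be the last point of the net with $u\le Z_t$. If there is none, the sum is zero. Otherwise, replace the points below $u$ by a net of $(0,u]$ of cost at most $K_t/\theta$. The result is a net of $(0,Z_n]$, since every interval lies below $u$, contains $u$, or lies above $u$. By minimality, the replaced points cost at most $K_t/\theta$. The point $u$ costs at most $\Delta$. ∎

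#### 4.1.3. Combining the Observations

The threshold $\theta$ enlarges the checkpoints by $1/\theta$ and the segments by at most $e^\theta$. These factors agree at $\theta=1/\alpha$.

**Theorem 1.** *Every schedule of peak $P$ on a regular split satisfies $M^*\le\alpha P+6\Delta$. For the split into $b$ lanes, it satisfies $M^*\le\alpha_bP+6\Delta$.*

*Proof.* Take $z$ from Lemma 2. Let $\gamma=\alpha$ in the first case and $\gamma=\alpha_b$ in the second. We choose $\theta$ so that

$$\frac1\theta\le\gamma,\qquad\text{and}\qquad\prod_{j\in I}(1+z_j)\le\gamma\ \text{ for every interval } I \text{ of mass less than }\theta.\tag{7}$$

In the first case, $\theta=1/\alpha$ works, because $1+z_j\le e^{z_j}$ and $e^{1/\alpha}=\alpha$.

In the second case, let $k$ be the least positive integer with $b/k\le\alpha_b$, and put $\theta=k/b$. Since $\alpha_b\ge1$, we have $k\le b$. We claim that $(1+1/b)^{k-1}\le\alpha_b$. This is clear for $k=1$, and for $k>1$ it follows from (1) and $b/(k-1)>\alpha_b$. Every $bz_j$ is a nonnegative integer. Hence $1+z_j\le(1+1/b)^{bz_j}$, and a mass below $\theta$ is at most $(k-1)/b$. This proves (7).

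Let $C$ consist of $0$, $n$, and the terms of the list in Lemma 4. Consider consecutive checkpoints $h<i$. The segment between them contains no term of the list, so its mass is less than $\theta$ by (i). By Lemma 3 and (7), its size is at most $\gamma(\Phi(z)-K_h)$. By (ii) and (7), the checkpoints in $[1,h]$ have total size at most $\gamma K_h+\Delta$. The remaining terms of (2) are $d_0$, $d_i$ and the buffer. Therefore

$$m(i)\le(\gamma K_h+\Delta)+\gamma(\Phi(z)-K_h)+3\Delta=\gamma\Phi(z)+4\Delta.$$

The theorem follows from $\Phi(z)\le P+\Delta$ and $\gamma<2$. ∎

### 4.2. A Matching Network

We now build a network in which a whole-tensor solution needs a checkpoint in every block to save anything, while a divided batch needs one in only some of its lanes.

Fix a positive integer $B$. After an input of size $1$, the network has $B$ *blocks* of lengths $B,B-1,\dots,1$, in this order. Every tensor in a block has size $1$. Each block is followed by one *narrow* tensor of size $1/B$. Thus $n=B(B+3)/2$ and $\Delta=1$.

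**Whole tensors.** Consider any checkpoint set. If every block contains a checkpoint, then $m(n)\ge B$. Otherwise, let $\ell$ be the length of the first block without one. The earlier blocks contain at least $B-\ell$ checkpoints of size $1$, and this block lies inside one segment. The checkpoint $i$ that ends the segment has $m(i)\ge(B-\ell)+\ell$. In both cases the peak is at least $B$, so $M^*\ge B$.

**Lanes.** Let $k$ attain the maximum in (1), so that $(1+1/b)^k\ge\alpha_b$ and $k/b\le1/\alpha_b$. All lanes keep all narrow tensors. For the block of length $\ell$, define

$$y_a=\ell\,(1+1/b)^{a-1-k}\qquad(1\le a\le k+1).$$

Lane $a\le k$ keeps the tensor at position $\lceil y_a\rceil$ of the block. The other lanes keep nothing in it. We have $y_1\le\ell/\alpha_b$ and $y_{k+1}=\ell$. Since $y_{a+1}-y_a=y_a/b$,

$$y_{r+1}=y_1+\frac1b\sum_{a=1}^r y_a\qquad(0\le r\le k).\tag{8}$$

Suppose that $t$ is position $x$ of this block, and let $r$ be the number of $a\le k$ with $y_a\le x$. Then $x\le y_{r+1}$. The block contributes $x-\lceil y_a\rceil+1$ to $\mu_{C_a}(t)$ for $a\le r$, and it contributes $x$ for every other lane. By (8), its average contribution is at most

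$$x+1-\frac1b\sum_{a=1}^r y_a\ \le\ y_1+1\ \le\ \frac{\ell}{\alpha_b}+1.$$

Each of the $B-\ell$ earlier blocks contributes only its checkpoints, which average $k/b\le1/\alpha_b$. The narrow tensors contribute at most $1$ in total. Hence $\bar\mu(t)\le B/\alpha_b+2$.

If $t$ is a narrow tensor, only checkpoints are counted, and $\bar\mu(t)\le B/\alpha_b+1$. Together with (3), this proves the following theorem.

**Theorem 2.** *For every $B\ge1$ there is a chain with $\Delta=1$ and $M^*\ge B$ on which, for every $b$, Algorithm 1 with suitable checkpoint sets has peak at most $B/\alpha_b+5$. Consequently, neither factor in Theorem 1 can be lowered, even if $6\Delta$ is replaced by any other constant multiple of $\Delta$.*

## 5. Selecting Partial Checkpoints

### 5.1. Arbitrary Sizes

We next find the saving available on a given network. Apply Lemma 4 to a nonnegative vector $z$ with $\theta=1/b$, and deal $p_1,p_2,\dots$ to the $b$ lanes in cyclic order.

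An interval of mass $s$ contains at least $\lfloor bs\rfloor$ consecutive terms of the list. So the fraction of lanes with no checkpoint in it is at most

$$\psi_b(s)=\left(1-\lfloor bs\rfloor/b\right)_+.$$

By (ii), the checkpoints up to $t$ average at most $K_t+\Delta$. Any other $d_j$ is counted in $\mu_{C_a}(t)$ only if $C_a$ misses $[j,t]$. Therefore

$$\bar\mu(t)\le K_t+\Delta+\sum_{j=1}^t d_j\,\psi_b(Z_t-Z_{j-1}).\tag{9}$$

Now let $z$ solve the linear program. We have $\psi_b(s)\le\psi(s)+1/b$ for $s<1$, and both functions vanish for $s\ge1$. The indices $j\le t$ with $Z_t-Z_{j-1}<1$ form an interval of mass less than $1$. By Lemma 3, its size is at most $e\Phi^*$. Comparing (9) with (5) gives

$$\bar\mu(t)\le(1+e/b)\Phi^*+\Delta.$$

It remains to compute a net of least cost. Put $u_0=0$. Points $u_1<\dots<u_q$ form a net of $(0,Z_n]$ exactly when all gaps $u_i-u_{i-1}$ are at most $\theta$ and $Z_n-u_q<\theta$. Going from left to right, move each $u_i$ up to $\min\{u_{i-1}+\theta,\,Z_{p_i}\}$. This preserves the net property and the index of each point. So it suffices to consider points of the form $Z_j+r/b$ with $r\ge0$ an integer. There are $O(n^2b)$ of them, and a cheapest net is a shortest path through them. With (3) and Lemma 2, we obtain the next theorem.

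**Theorem 3.** *Every schedule on a regular split has peak at least $\Phi^*-\Delta$. For rational sizes, checkpoint sets with which Algorithm 1 has peak at most $(1+e/b)\Phi^*+4\Delta$ can be found in time polynomial in $b$ and the input length.*

With 128 lanes, for example, cutting along the batch comes within 2.2% of the best schedule on single numbers, apart from $O(\Delta)$.

### 5.2. Monotone Sizes

The network of Section 4.2 widens again after each narrow tensor. When this happens rarely, the optimum has a closed form. Define

$$\|d\|=\sqrt{d_1^2+\dots+d_n^2},\qquad T=\sum_{j=2}^n(d_j-d_{j-1})_+,\qquad\kappa=\sqrt{1+1/b}.$$

Monotone sizes have $T\le\Delta$. We will use that $\psi_b$ is nonincreasing and that $\int_0^1\psi_b=\kappa^2/2$.

**Construction.** Let $R_t=(\sum_{j>t}d_j^2)^{1/2}$, and choose

$$z_j=\frac{\kappa(R_{j-1}-R_j)}{d_j}=\frac{\kappa d_j}{R_{j-1}+R_j}.$$

These values may exceed $1$, which (9) permits. They give $K_t=\kappa(\|d\|-R_t)$.

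Fix $t$. If $j\le t$ and $Z_t-Z_{j-1}<1$, then $\kappa(R_{j-1}-R_t)=K_t-K_{j-1}\le\Delta$. For such $j$,

$$d_j\le\frac{2z_jR_{j-1}}{\kappa}\le\frac{2z_j}{\kappa^2}(\kappa R_t+\Delta).$$

The other indices contribute nothing to the sum in (9). Moreover, $\sum_{j\le t}z_j\psi_b(Z_t-Z_{j-1})$ is a right-endpoint Riemann sum of $\psi_b$, so it is at most $\kappa^2/2$. Hence

$$\bar\mu(t)\le K_t+\Delta+(\kappa R_t+\Delta)=\kappa\|d\|+2\Delta.$$

**Lower bound.** Take $z$ from Lemma 2 for a schedule of peak $P$ with $b$ lanes. For $0\le u<Z_n+1$, let $f(u)$ be the least $j\ge1$ with $u<Z_j+1$, and let

$$J(u)=\{j\ge1:\ Z_j\le u<Z_j+1\}.$$

This set is empty or is an interval starting at $f(u)$. Define

$$g(u)=\sum_{j\in J(u)}d_j\,\psi_b(u-Z_j),\qquad w(u)=d_{f(u)}+\sum_{j\in J(u),\ j\ge2}(d_j-d_{j-1})_+.$$

For every $j\in J(u)$ we have $w(u)\ge d_j$. Integrating over $0\le u<Z_n+1$ gives

$$\int w(u)g(u)\,du\ \ge\ \sum_{j=1}^n d_j^2\int_0^1\psi_b=\frac{\kappa^2\|d\|^2}{2}.\tag{10}$$

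We now bound the same integral from above. Suppose that $J(u)$ is nonempty, with last element $t$. For $j\in J(u)$, the number $Z_t-Z_j$ is a multiple of $1/b$ and is at most $u-Z_j<1$. Hence

$$\psi_b(u-Z_j)\le\psi_b(Z_t-Z_j)=1-Z_t+Z_j.$$

By (6), $g(u)\le\Phi(z)-K_{f(u)-1}$. This also holds when $J(u)$ is empty.

Let $W(u)=\int_0^u w$. The nondecreasing function $f$ equals $1$ on a set of length $1+z_1$, and equals $j\ge2$ on a set of length $z_j$. Each $j$ belongs to $J(u)$ on a set of length $1$. Therefore

$$W(u)\le d_1+K_{f(u)}+T\le K_{f(u)-1}+2\Delta+T.$$

With $A=\Phi(z)+2\Delta+T$, we get $g(u)\le A-W(u)$, and so

$$\int wg\ \le\ \int W'(A-W)\ \le\ A^2/2.$$

Together with (10), this gives $\kappa\|d\|\le A\le P+3\Delta+T$.

For a general regular split, the same argument applies with $\psi$ in place of $\psi_b$ and $1$ in place of $\kappa$. It then needs no divisibility, since $\psi(s)=1-s$ on all of $[0,1]$. We have proved the following theorem.

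**Theorem 4.** *The least peak $P_b$ achievable with $b$ lanes satisfies*

$$\sqrt{1+1/b}\;\|d\|-T-3\Delta\ \le\ P_b\ \le\ \sqrt{1+1/b}\;\|d\|+5\Delta.$$

*The optimum $M^*$ satisfies the same bounds with $b=1$. Every schedule on a regular split has peak at least $\|d\|-T-3\Delta$.*

For monotone sizes, the optimum of Hong et al. is thus $\sqrt2\,\|d\|+O(\Delta)$. Partial checkpoints lower it to $\|d\|+O(\Delta)$ as $b\to\infty$.

### 5.3. Comparison: The Saving for Different Numbers of Lanes

Table 2 lists the limiting ratio $M^*/P_b$ as $M^*/\Delta$ grows. All numbers in this subsection come from the theorems; we ran no GPU experiments.

| lanes $b$ | 1 | 2 | 4 | 5 | 8 | 16 | 128 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| largest possible, $\alpha_b$ | 1 | 1.500 | 1.563 | 1.667 | 1.602 | 1.726 | 1.753 | 1.763 |
| monotone sizes, $\sqrt{2b/(b+1)}$ | 1 | 1.155 | 1.265 | 1.291 | 1.333 | 1.372 | 1.409 | 1.414 |

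*Table 2: The factor by which $b$ equal lanes reduce the peak memory.*

The first row is not monotone. On the network of Theorem 2 with large $B$, five equal lanes do better than eight.

The saving is visible at finite depth. For $B=100$, that network has 5,150 layers and $M^*\ge100$, while two lanes need at most $71.7$ and 128 lanes need at most $62.1$. A chain of 10,000 tensors of size $1$ has $M^*\ge138.4$, while 128 lanes need at most $105.4$. For shallow models such as AlexNet and VGG-19, the activation peak is only a few times $\Delta$. There the additive terms dominate and our bounds say little.

## 6. Conclusion and Future Work

We have determined how much is lost by treating tensors as indivisible in dynamic checkpoint selection. Up to a constant number of tensor sizes, the optimum of Hong et al. is within a factor $1.7632\ldots$ of every layer-by-layer schedule with one recomputation on a regular split, and no smaller factor is valid. Giving the samples of a large batch different checkpoint sets captures almost all of the available saving.

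Two questions remain open. The first is the exact factor when each piece may be recomputed several times, and whether it stays bounded as that number grows. The second is whether the linear program of Section 3.2 can be solved in nearly linear time, which would make partial checkpoints about as cheap to select as whole ones.
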